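# Exact dimension limits for correlation ranking of heavy tailed features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ranking by Pearson correlation is commonly held to cope with only polynomially many heavy tailed features, unless the data are first transformed. We determine how many it can really cope with. The largest squared correlation between a heavy tailed response and $p$ irrelevant features with tail index $\alpha$ is asymptotic to the share of the response's sum of squares carried by its $\kappa$ most extreme values, where $\kappa=\log p/\{\max(1,\alpha/2)\log(n/\log p)\}$ and $n$ is the sample size. For polynomial $p$ this law is a staircase. When $\alpha>2$ we solve the problem for an arbitrary response, and give a necessary and sufficient condition for the classical formula $2n^{-1}\log p$ to hold. Untransformed ranking turns out to tolerate exponentially many features when the signal is $n^{-b}$ with $b<1/2-1/\alpha$, and we find the exact threshold. We also show that transforming only the response gives a strictly higher threshold than transforming all the data.

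**Keywords:** Correlation; feature selection; heavy tail; large deviation; self-normalisation; spurious correlation.

**Short title.** Dimension limits for correlation ranking.

## 1 Introduction

When a very large number of features is screened, some will resemble the response by accident. A relevant feature is ranked ahead of all of these only if its correlation exceeds the largest accidental one. For normal data the latter is about $(2n^{-1}\log p)^{1/2}$, which is why correlation ranking can handle exponentially large $p$.

Delaigle and Hall (2012) showed that outliers can destroy this property, and that a bounded transformation restores it. In their example each feature has one outlier, and the ranking fails once some irrelevant feature has its outlier in the same position as that of the response. They concluded that, without strong tail conditions, conventional correlation is restricted to polynomial dimension.

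This leaves open what happens after that first coincidence. A single coincidence can do only limited harm, however large the outlier, because the outlier also enters the denominator of the correlation. Further harm needs two coincidences, then three, and so on. How much spurious correlation does each increase in dimension produce, and where does the ranking actually break down?

We answer these questions with exact first-order constants, from polynomial $p$ up to $\log p=o(n)$. Section 2 describes the mechanism and earlier work, section 3 states the results, and section 4 evaluates them in three examples. Proofs are in section 5.

## 2 Spurious correlation

### 2.1 Correlation ranking

Let $Y_1,\ldots,Y_n$ be the responses, assumed not all equal, and let $X_{1j},\ldots,X_{nj}$ be the values of feature $j$, for $1\le j\le p$. Put

$$y_i=\frac{Y_i-\bar Y}{\{\sum_l(Y_l-\bar Y)^2\}^{1/2}},\qquad \widehat\rho_j=\frac{\sum_iX_{ij}\,y_i}{\{\sum_i(X_{ij}-\bar X_j)^2\}^{1/2}},\tag{2.1}$$

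with $\widehat\rho_j=0$ for a constant feature. The method of Fan and Lv (2008) orders features by $|\widehat\rho_j|$. When the features are independent of the response, $M=\max_j|\widehat\rho_j|$ is called the maximum spurious correlation.

Zhang (2017) gave the limit distribution of $M$ for normal features and an arbitrary response. Fan, Shao and Zhou (2018) treated sub-Gaussian features and responses, with $\log p=o(n^{1/7})$. For the largest correlation among all *pairs* of features, Shao and Zhou (2014) proved that moments of exponential type are necessary for the classical law when $\log p$ grows like a power of $n$. On that evidence, Fan, Shao and Zhou (2018, Remark 3.3) expected that polynomial moments would not suffice for $M$ either.

With heavy tails, Hill (2026) obtained Fréchet approximations for maxima of unnormalised sums of products, in polynomial dimension. Li *et al.* (2026) found staircase transitions for the extreme eigenvalues of a correlation matrix with $p\asymp n$. Their steps arise when several features have outliers at one observation, whereas ours arise when one feature has outliers at several observations. We know of no earlier determination of the size of $M$, in the range of dimensions studied here, when features and response both have polynomial tails.

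### 2.2 Coincidences of outliers

Let $\Lambda(t)$ be the sum of the $\lfloor t\rfloor$ largest values of $y_i^2$. This is the share of the response's sum of squares due to its $\lfloor t\rfloor$ most extreme observations. The following heuristic, which is not used in the proofs, explains its role.

A feature dominated by $k$ outliers has squared correlation at most about $\Lambda(k)$, by the Cauchy–Schwarz inequality. It attains this value if the outliers coincide with, and are proportional to, the $k$ most extreme responses. If the feature has tail index $\alpha$, the outliers dominate once they are of size $(n/k)^{1/\min(\alpha,2)}$. Such a configuration has probability roughly $(k/n)^{\gamma k}$, where $\gamma=\max(1,\alpha/2)$. Equating this to $1/p$ gives $k\approx\kappa$, where

$$L=\log p,\qquad u=n/L,\qquad \kappa=L/(\gamma\log u).\tag{2.2}$$

This suggests that $M^2\approx\Lambda(\kappa)$. However, outliers can be placed more cheaply if their positions are less exactly prescribed, and the ordinary values of a feature contribute too. Theorem 3.1 accounts for all these possibilities together.

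**Remark 1.** That self-normalisation gives exponential bounds without exponential moments is well known; see Shao (1997), and Delaigle, Hall and Jin (2011) for high dimensional applications. Splitting a weighted sum into its largest weights and a Gaussian remainder is also classical (Montgomery-Smith, 1990). We use both ideas.

## 3 Theoretical properties

In sections 3.1–3.3 we assume that:

> the $X_{ij}$ are independent copies of a variable $X$, and are independent of $(Y_1,\ldots,Y_n)$; (3.1)

> for some $\alpha>0$ and every $a>1$, each of $P(|X|>x)$, $P(x<X\le ax)$ and $P(x<-X\le ax)$ equals $x^{-\alpha+o(1)}$ as $x\to\infty$; (3.2)

> $\log p=o(n)$ and $\liminf\,(\log p/\log n)>\gamma$ as $n\to\infty$. (3.3)

Condition (3.2) holds if both tails are regularly varying with index $-\alpha$, as for Student's $t$ with $\alpha$ degrees of freedom. The second part of (3.3) gives $\liminf\kappa>1$, so it places us beyond the first coincidence. Between random quantities, $\sim$ means that the ratio converges to 1 in probability.

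### 3.1 Arbitrary responses

Suppose $\alpha>2$. Holding the response fixed, let $\mathcal B$ be a random set containing each of $1,\ldots,n$ independently with probability $q=u^{-\alpha/2}$. Let $V$ be an independent unit exponential variable. Define $T$, and $R(\ell)$ for $\ell>0$, by

$$T=\sum_{i\in\mathcal B}y_i^2+\frac{2V}{n},\qquad P\{T>R(\ell)\mid y\}=e^{-\ell}.\tag{3.4}$$

**Theorem 3.1.** *Assume (3.1)–(3.3) with $\alpha>2$. Whatever the joint distribution of the responses, for each $\epsilon\in(0,1)$ and with probability tending to 1,*

$$(1-\epsilon)\,R\{(1-\epsilon)L\}\le M^2\le(1+\epsilon)\,R\{(1+\epsilon)L\}.$$

Thus an irrelevant feature acts as though it fitted a sparse random set of observations perfectly, and behaved like normal noise on the others. Its distribution enters only through $\alpha$.

### 3.2 Heavy tailed responses

Now allow any $\alpha>0$, and assume that:

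> the $Y_i$ are independent with a common distribution, possibly depending on $n$, and for some $\beta>0$, $P(|Y_1|>x)=x^{-\beta+o(1)}$ as $x\to\infty$, uniformly in $n$. (3.5)

**Theorem 3.2.** *Assume (3.1)–(3.3) and (3.5). For each $\epsilon\in(0,1)$, with probability tending to 1,*

$$(1-\epsilon)\,\Lambda\{(1-\epsilon)\kappa\}\le M^2\le(1+\epsilon)\,\Lambda\{(1+\epsilon)\kappa\}.\tag{3.6}$$

*In particular, $M^2\sim\Lambda(\kappa)$ if $\kappa$ tends to infinity or to a non-integer limit.*

*The lower bound in (3.6) does not require (3.5). If $\gamma$ is set equal to 1, the upper bound holds with (3.1) and (3.2) replaced by the assumption that each vector $(X_{1j},\ldots,X_{nj})$ is exchangeable and independent of the response.*

For a fixed integer $k\ge1$, raising $p$ from $n^{\gamma k+\epsilon}$ to $n^{\gamma(k+1)-\epsilon}$ therefore has no first-order effect on $M$. The last statement shows that all tail indices $\alpha\le2$ are equally harmful, and that no feature distribution is worse.

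### 3.3 Validity of the classical law

**Theorem 3.3.** *Assume (3.1) and (3.2) with $\alpha>2$. Let the $Y_i$ be independent copies of a fixed variable $Y$ with zero mean and unit variance.*

*(i) We have $M^2\sim2n^{-1}\log p$ for every sequence $p$ satisfying (3.3) if and only if*

$$E\exp(tY^2)<\infty\quad\text{for all }t<1/\alpha.\tag{3.7}$$

*(ii) Put $H(x)=-\log P(|Y|>x)$. Suppose that $H(x)/x^2$ either has a limit in $(0,\infty]$, or is eventually nonincreasing with limit zero. If (3.3) holds and $\kappa\to\infty$, then*

$$M^2\sim\max\{2n^{-1}\log p,\ \Lambda(\kappa)\}.\tag{3.8}$$

By (i), polynomial moments of the features do suffice for the classical first-order law, provided the response has the matching Gaussian moment. A normal response satisfies (3.7) for every $\alpha>2$, and a logistic response for none. Part (ii) covers bounded, normal, Weibull, lognormal and Pareto-type responses with finite variance.

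### 3.4 Dimension thresholds for feature ranking

We return to the regression model of Delaigle and Hall (2012), replacing their artificial outliers by genuinely heavy tails. Assume that:

> $Y_i=X_{i1}+n^{-b}X_{i2}$ with $0<b<\frac12$; the $X_{ij}$ are independent copies of $X$, where $EX=0$, $EX^2=1$ and $P(\pm X>x)\sim A_\pm x^{-\alpha}$, with $A_\pm>0$ and $\alpha>2$. (3.9)

Call a ranking *correct* if it puts feature 1 first and feature 2 second. Call $L^*$ its *threshold* if the probability of being correct tends to 1 when $\limsup(\log p/L^*)<1$, and to 0 when $\liminf(\log p/L^*)>1$. Put $A=A_++A_-$ and $b_0=\frac12-\frac1\alpha$. Let $\Gamma_1<\Gamma_2<\ldots$ be the points of a unit Poisson process on $(0,\infty)$.

**Theorem 3.4.** *Assume (3.9), and rank by untransformed correlation.*

*(i) If $b<b_0$, the threshold is*

$$L^*=\alpha b\Big(\frac{\alpha-2}{\alpha A}\Big)^{2/(\alpha-2)}\,n^{1-b/b_0}\,\log n .$$

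*(ii) If $b=b_0$ and $\log p/\log n\to a$, where $2a/\alpha$ is finite and not an integer, the probability of a correct ranking tends to*

$$P\Big\{\sum_{1\le i\le 2a/\alpha}(A/\Gamma_i)^{2/\alpha}<1\Big\}.$$

*(iii) If $b>b_0$, the threshold is $L^*=\{\alpha(1-b)-1\}\log n$.*

The negative result of Delaigle and Hall corresponds to $b>2b_0$, and agrees with (iii). Part (i) shows that the restriction to polynomial dimension does not extend to stronger signals.

To see what transformation adds, let $\Psi$ be bounded, with a bounded, continuous, positive derivative, and put

$$e_1=\{E\Psi'(X)\}^2/\operatorname{var}\Psi(X),\qquad e_2=\operatorname{corr}\{X,\Psi(X)\}^2 .$$

**Theorem 3.5.** *Under (3.9), the threshold is $\frac12e_1n^{1-2b}$ if $\Psi$ is applied to the response only, $\frac12e_2n^{1-2b}$ if it is applied to the features only, and $\frac12e_1e_2n^{1-2b}$ if it is applied to both.*

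Either half of the transformation restores the order $n^{1-2b}$ found for normal data. Since $X$ is unbounded we have $e_2<1$. Hence, once the response has been transformed, transforming the features strictly lowers the threshold. Pairing raw features with a transformed response is not itself new; see Zhu *et al.* (2011).

**Remark 2.** Our upper bounds on $M$ use only a union bound over $j$, so they allow any dependence among irrelevant features. The lower bounds use independence. We do not treat $\log p\asymp n$, and for $\alpha\le2$ we obtain matching bounds only under (3.5).

## 4 Illustrations

These examples are calculated from the theorems. They are asymptotic, and we make no claim about their accuracy in small samples.

### 4.1 Student's $t$ data

In (3.9) let $X$ be a standardised $t$ variable with four degrees of freedom, so that $A=3/2$ and $b_0=1/4$. Let $\Psi$ be its distribution function. Integration gives $e_1=24(315\pi/4096)^2$ and $e_2=6(15\pi/128)^2$, and hence Table 1.

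Table 1: Thresholds for $\log p$ with $t_4$ data.

| Data transformed | Threshold |
|---|---|
| None, $b>1/4$ | $(3-4b)\log n$ |
| None, $b<1/4$ | $\frac43\,b\,n^{1-4b}\log n$ |
| Features | $0.41\,n^{1-2b}$ |
| Features and response | $0.57\,n^{1-2b}$ |
| Response | $0.70\,n^{1-2b}$ |

When $b=1/4$ and $p\sim n^a$, the untransformed ranking is correct with limiting probability 1 for $a<2$, and $e^{-3/2}\approx0.22$ throughout $2<a<4$.

### 4.2 Cauchy data

Let features and response be independent Cauchy variables, and let $p\sim n^a$ for a non-integer $a>1$. Theorem 3.2 and the usual Poisson limit for extremes show that $M^2$ converges in distribution to

$$\sum_{i\le a}\Gamma_i^{-2}\Big/\sum_{i\ge1}\Gamma_i^{-2}.$$

This lies strictly between 0 and 1. Polynomially many Cauchy features therefore never imitate the response perfectly.

### 4.3 Unbalanced groups

Let the response indicate membership of a group of size $n_1\sim n^\zeta$. Correlation ranking is then the same as ranking by absolute pooled two-sample $t$ statistics. Suppose $\alpha>2$ and $L\sim n^\lambda$, where $0<\lambda<\zeta<1$.

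Outside an event of probability $2e^{-3L}$ we have $T=\{1+o(1)\}N/n_1+O(L/n)$, where $N$ is binomial $(n_1,q)$. Also $-\log P(N\ge k)\sim k\log\{k/(n_1q)\}$ for $k=n^{\lambda+o(1)}$. Theorem 3.1 gives

$$M^2\sim\frac{\log p}{\{\frac12\alpha(1-\lambda)-(\zeta-\lambda)\}\,n_1\log n}.$$

This exceeds both terms in (3.8), because there are many equally good positions for the outliers. So (3.8) does not extend to all responses, and the general form of Theorem 3.1 is needed.

## 5 Technical arguments

### 5.1 Preliminaries

We condition on the response and label observations so that $|y_1|\ge\ldots\ge|y_n|$. It suffices to argue along arbitrary deterministic sequences of vectors $y$, subject to any properties shown to hold with probability tending to 1.

Write $w(S)=\sum_{i\in S}y_i^2$ and $\operatorname{sgn}(0)=1$. Since $\Lambda(k)/k$ is nonincreasing over integers $k$, we have $\Lambda(k)\ge k/n$, and

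$$\Lambda(L)=O\{\Lambda(k)\log u\}\quad\text{for integers }k\asymp\kappa.\tag{5.1}$$

Let $\xi_1,\ldots,\xi_n$ be the values of a generic irrelevant feature, and $\widehat\rho$ its correlation. With probability tending to 1, $M^2\le r$ if $pP(\widehat\rho^{\,2}>r)\to0$, and $M^2\ge r$ if $pP(\widehat\rho^{\,2}\ge r)\to\infty$.

Fix $\eta>0$. Suppose $|S|\le m$, and that numbers $a_i$, $i\in S$, satisfy $\min|a_i|\to\infty$ and $\sum a_i^2\le mh^2$. Concavity of the logarithm gives $\sum\log|a_i|\le|S|\log h+m$. Hence, by (3.2),

$$P(1<\xi_i/a_i\le1+\eta\text{ for all }i\in S)\ge\exp[-\{\alpha+o(1)\}(|S|\log h+m)].\tag{5.2}$$

Besides the inequalities of Bernstein and Hoeffding, we use three known results.

(a) *Kolmogorov's exponential bounds* (Stout, 1974, Theorem 5.2.2). Let $D$ be a sum of independent centred variables bounded by $c_n$, with $\operatorname{var}D\to1$. If $x\to\infty$ and $xc_n\to0$, then $\log P(D>x)\sim-x^2/2$.

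(b) *Bernstein's inequality for permutations* (Bercu, Delyon and Rio, 2015, Theorem 4.3). Let $Z=\sum_ia_{i\pi(i)}$, where $\pi$ is a uniform random permutation. For an absolute constant $C$ and all $t>0$,

$$P\Big[|Z-EZ|>C\Big\{\Big(\frac tn\sum_{i,j}a_{ij}^2\Big)^{1/2}+t\max|a_{ij}|\Big\}\Big]\le4e^{-t}.$$

(c) *The Fuk–Nagaev inequality* (Nagaev, 1979). For independent, identically distributed, centred $U_i$ and $s>2$, there are constants $C_s,c_s>0$ such that, for all $x>0$,

$$P\Big(\Big|\sum_{i\le n} U_i\Big|>x\Big)\le C_s\,nx^{-s}E|U_1|^s+2\exp\{-c_sx^2/(nEU_1^2)\}.$$

### 5.2 Proof of Theorem 3.1

*Step 1: Reduction to small sets.* We may assume that $EX=0$, that $EX^2=1$, and that $\epsilon$ is small enough for $k=\lfloor(1-\epsilon)\kappa\rfloor\ge1$. Take $\ell=(1\pm\epsilon)L$ and $r=R(\ell)$. Clearly $r\ge2\ell/n$. Also $r\ge\Lambda(k)$, because $P\{T>\Lambda(k)\}\ge q^k\ge e^{-\ell}$. By (5.1),

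$$L=O(nr),\qquad\Lambda(L)=O(r\log u).\tag{5.3}$$

Define

$$\tau=\frac{u^{1/2}}{(\log u)^2},\qquad m=\Big\lceil\frac{4L}{(\gamma-1)\log u}\Big\rceil,\qquad v(S)=\frac n2\,\{r-w(S)\}_+ .$$

Note that $m=o(L)$. If $q'=u^{-\gamma+o(1)}$, then $nq'=o(L)$, and $(q')^{|S|}=q^{|S|}e^{o(L)}$ uniformly in $|S|\le m$. Moreover, for large $n$,

$$\sum_{|S|>m}(q')^{|S|}\le\sum_{s>m}(enq'/m)^s\le e^{-3L}.\tag{5.4}$$

These statements apply both to $q$ and to $q_1=P(|X|>\tau)$. Definition (3.4) says that $\sum_Sq^{|S|}(1-q)^{n-|S|}e^{-v(S)}=e^{-\ell}$. Therefore

$$\sum_{|S|\le m}q^{|S|}e^{-v(S)}=e^{-\ell+o(L)},\tag{5.5}$$

and this remains true if the sum is further restricted to $v(S)\le3L$. All estimates below are uniform in $|S|\le m$.

Let $P_S$ denote probability given that $\{i:|\xi_i|>\tau\}=S$. Under $P_S$ the $\xi_i$ with $i\notin S$ are independent and bounded by $\tau$, with common mean $\mu\to0$ and variance tending to 1. Put

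$$I=\{i>L\}\setminus S,\qquad D=\sum_{i\in I}(\xi_i-\mu)y_i .$$

Since $\sum y_i=0$ and $m\le L$, the Cauchy–Schwarz inequality and (5.3) give

$$\Big|\sum_{i\notin S}\xi_iy_i-D\Big|\le3\tau\{L\Lambda(L)\}^{1/2}=o\{(nr)^{1/2}\}.\tag{5.6}$$

The summands of $D$ are bounded by $c_n=2\tau\{\Lambda(L)/\lfloor L\rfloor\}^{1/2}$, and $Lc_n=o\{(nr)^{1/2}\}$.

Fix a small $\eta>0$. As $n/\tau^2=L(\log u)^4$, Bernstein's inequality shows that, with $P_S$-probability at least $1-e^{-4L}$,

$$\Big|\sum_{i\notin S}\xi_i^2-n\Big|\le\eta n,\qquad\Big|\sum_{i\notin S}\xi_i\Big|\le\eta n.\tag{5.7}$$

*Step 2: Upper bound.* Take $\ell=(1+\epsilon)L$. Under (5.7) we have $|\sum\xi_i|\le\eta n+(m\sum\xi_i^2)^{1/2}$, and so $n\bar\xi^2\le\eta\sum\xi_i^2$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i\xi_iy_i\Big)^2\le\Big(\sum_i\xi_i^2\Big)\Big\{w(S)+\frac{(\sum_{i\notin S}\xi_iy_i)^2}{\sum_{i\notin S}\xi_i^2}\Big\}.$$

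By Bernstein's inequality, $|D|\le\{2v(S)\}^{1/2}+o\{(nr)^{1/2}\}$ except with $P_S$-probability at most $2\exp[-\min\{v(S),3L\}]$.

If $w(S)\le r$, then $w(S)+2v(S)/n=r$. These bounds and (5.6) then give $\widehat\rho^{\,2}\le(1-\eta)^{-2}\{1+o(1)\}r$. For small $\eta$ it follows that

$$P_S\{\widehat\rho^{\,2}>(1+\epsilon)r\}\le2e^{-v(S)}+3e^{-3L}.$$

This is trivially true if $w(S)>r$, since then $v(S)=0$. The conditioning event has probability at most $q_1^{|S|}$. Summing over $S$, and using (5.4) and (5.5), we obtain

$$P\{\widehat\rho^{\,2}>(1+\epsilon)r\}\le e^{-(1+\epsilon)L+o(L)}=o(1/p).$$

*Step 3: Lower bound.* Take $\ell=(1-\epsilon)L$, and consider $S$ with $|S|\le m$ and $v(S)\le3L$. We claim that

$$P_S\Big[\sum_{i\notin S}\xi_iy_i\ge\{2v(S)\}^{1/2}-\eta(nr)^{1/2},\text{ and (5.7) holds}\Big]\ge e^{-v(S)-o(L)}.\tag{5.8}$$

If $8v(S)\le\eta^2nr$, the probability tends to 1, by (5.6), Chebyshev's inequality and the fact that $nr\to\infty$. Otherwise $v(S)\asymp nr\asymp L$, and (5.3) gives $\Lambda(L)=O(u^{-1}\log u)$. Then $w(I)\to1$ and $c_n=o(L^{-1/2})$, so result (a) applies to $D$. Together with (5.6) this proves (5.8), since the probability that (5.7) fails is negligible in comparison.

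Now put $w=w(S)$, $g=(r-w)_+^{1/2}$, $g_1=\max\{g,(\eta r)^{1/2}\}$ and $t=n^{1/2}/g_1$, and let

$$a_i=\operatorname{sgn}(y_i)\max(t|y_i|,\tau),\qquad i\in S.$$

By (5.3), $\sum a_i^2\le t^2w+m\tau^2=O(n\log u)$. Thus (5.2) applies with $h=u^{1/2+o(1)}$, and its right-hand side is $q^{|S|}e^{-o(L)}$.

Let $\mathcal F_S$ be the event that $|\xi_i|\le\tau$ for all $i\notin S$ and that the events in (5.2) and (5.8) occur. The $\mathcal F_S$ are disjoint, because $\mathcal F_S$ determines the set on which $|\xi_i|>\tau$. By independence, $P(\mathcal F_S)\ge q^{|S|}e^{-v(S)-o(L)}$.

On $\mathcal F_S$, using $g\le g_1\le r^{1/2}$ and $m\tau^2=o(n)$,

$$\sum\xi_iy_i\ge t\,(w+g^2-\eta r),\qquad\sum\xi_i^2\le(1+\eta)^3\,t^2\,(w+g^2+\eta r).$$

Since $w+g^2\ge r$, we get $\widehat\rho^{\,2}\ge(1-\eta)^2(1+\eta)^{-4}r\ge(1-\epsilon)r$ for small $\eta$. By (5.5), the union of the $\mathcal F_S$ has probability at least $e^{-(1-\epsilon)L-o(L)}$, which is of larger order than $1/p$. ∎

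### 5.3 Proof of Theorem 3.2

*Step 1: Lower bound, for any response.* Let $k=\lfloor(1-\epsilon)\kappa\rfloor$; there is nothing to prove unless $k\ge1$. Choose $\delta>0$ with $(1-\epsilon)(\gamma+\alpha\delta)<\gamma$, and put $h=u^{\delta+1/\min(\alpha,2)}$. By (3.2),

$$nE\min(X^2/h^2,1)\le nh^{-\min(\alpha,2)+o(1)}=o(k).$$

Hence the event that $|\xi_i|\le h$ for all $i>k$ has probability $e^{-o(k)}$. Given this event, those $\xi_i$ are independent and identically distributed, with second moment $s^2=o(kh^2/n)$. Since $\sum y_i=0$, the conditional second moment of $\sum_{i>k}\xi_iy_i$ is at most

$$s^2\{1+k\Lambda(k)\}=o\{h^2k\Lambda(k)\}.$$

So, for fixed $\eta\in(0,1)$ and with conditional probability tending to 1,

$$\sum_{i>k}\xi_i^2\le\eta kh^2,\qquad\Big|\sum_{i>k}\xi_iy_i\Big|\le\eta h\{k\Lambda(k)\}^{1/2}.$$

For $i\le k$ put $a_i=h\operatorname{sgn}(y_i)\max[|y_i|\{k/\Lambda(k)\}^{1/2},\eta]$, so that $\sum a_i^2\le(1+\eta^2)kh^2$. If the event in (5.2) also occurs, then

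$$\sum\xi_iy_i\ge(1-\eta)h\{k\Lambda(k)\}^{1/2},\qquad\sum\xi_i^2\le(1+\eta)^4kh^2.$$

For small $\eta$ this gives $\widehat\rho^{\,2}\ge(1-\epsilon)\Lambda(k)$. The total probability is at least $\exp[-\{\gamma+\alpha\delta+o(1)\}k\log u]$, which is of larger order than $1/p$.

*Step 2: A property of the response.* Now let $k=\lfloor(1+\epsilon)\kappa\rfloor$. Choose $\delta>0$ with $(1+\epsilon)(1-2\delta)>1+\epsilon/2$, and put $K=\lceil Lu^\delta\rceil$.

Let $W_1\ge W_2\ge\ldots$ be the ordered $|Y_i|$, and let $s$ be the root mean square of the first $\lfloor L\rfloor$ of them. By (3.5) and Chebyshev's inequality for binomial counts, $W_j=(n/j)^{1/\beta+o_p(1)}$ for $j=\lfloor L\rfloor$ and $j=K$. Hence $W_K/s\le u^{-\delta/\beta+o_p(1)}$. Also $|\bar Y|\le W_K+Ks/n$.

Centring changes $W_K$ and $s$ by at most $|\bar Y|$. So, for some $\delta'>0$ and with probability tending to 1, $Ly_K^2\le u^{-\delta'}\Lambda(L)$. Combining this with $1\le\Lambda(K)+ny_K^2$, with $\Lambda(K)=O\{u^\delta\Lambda(L)\}$ and with (5.1), we obtain

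$$Ly_K^2+L/n+(L/K)\Lambda(L)+(K/n)^2\Lambda(K)=o\{\Lambda(k)\}.\tag{5.9}$$

*Step 3: Upper bound for $\alpha>2$.* The probability that $\mathcal B$ contains more than $k$ of the first $K$ indices is at most

$$\{eKq/(k+1)\}^{k+1}\le\exp[-(1+\epsilon)\{1-\delta/\gamma-o(1)\}L].$$

By (5.4), $|\mathcal B|\le m$ and $V\le3L$ except with probability at most $2e^{-3L}$. Outside these exceptional events,

$$T\le\Lambda(k)+my_K^2+6L/n=\{1+o(1)\}\Lambda(k).$$

Thus $R\{(1+\epsilon/2)L\}\le\{1+o(1)\}\Lambda(k)$, and Theorem 3.1 gives the result.

*Step 4: Upper bound for exchangeable features, with $\gamma=1$.* This includes the case $\alpha\le2$. Condition on the unordered values of a nonconstant feature. Standardise them to $x_1,\ldots,x_n$, with $\sum x_j=0$, $\sum x_j^2=1$ and $|x_j|$ nonincreasing, so that $|x_j|\le j^{-1/2}$. Then $\widehat\rho=\sum_iy_ix_{\pi(i)}$ for a uniform permutation $\pi$. We divide the terms into three groups.

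The first group has $\max\{i,\pi(i)\}\le K$. The probability that it contains more than $k$ terms is at most

$$\binom K{k+1}\Big(\frac Kn\Big)^{k+1}\le\exp[-(1+\epsilon)\{1-2\delta-o(1)\}L]=o(1/p).$$

Otherwise its sum is at most $\Lambda(k)^{1/2}$ in absolute value.

The second group has $\max\{i,\pi(i)\}>K$ and $\min\{i,\pi(i)\}\le L$. Its sum is at most $\{L\Lambda(L)/K\}^{1/2}+L^{1/2}|y_K|$ in absolute value. By (5.9) this is $o\{\Lambda(k)^{1/2}\}$.

The remaining terms form $Z=\sum_ia_{i\pi(i)}$, where $a_{ij}=y_ix_j$ if $\min(i,j)>L$ and $\max(i,j)>K$, and $a_{ij}=0$ otherwise. Here $\sum a_{ij}^2\le1$, and $L\max|a_{ij}|$ is at most twice the bound for the second group. Furthermore,

$$nEZ=\Big(\sum_{i\le L}y_i\Big)\Big(\sum_{j\le L}x_j\Big)-\Big(\sum_{L<i\le K}y_i\Big)\Big(\sum_{L<j\le K}x_j\Big),$$

so $|EZ|\le2(K/n)\Lambda(K)^{1/2}$. Result (b) with $t=2L$, and (5.9), give $|Z|=o\{\Lambda(k)^{1/2}\}$ except with probability at most $4e^{-2L}$. This proves (3.6).

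The asymptotic equivalence follows from (3.6), since $\Lambda$ is constant between integers and $\Lambda(k)/k$ is nonincreasing. ∎

### 5.4 Proof of Theorem 3.3

Put $z_i=n^{1/2}y_i$. Let $0<\theta<\frac12$, $d\in(0,\infty]$ and $1\le\nu<\gamma$. We have

$$nT\le\sum_i(z_i^2-d)_++\sum_{i\in\mathcal B}\min(z_i^2,d)+2V.$$

The exponential Markov inequality, and the bound $\log(1+x)\le\nu x^{1/\nu}$, therefore yield

$$nR(\ell)\le\sum_i(z_i^2-d)_++\frac1\theta\Big\{\ell-\log(1-2\theta)+\nu q^{1/\nu}\sum_ie^{\theta\min(z_i^2,d)/\nu}\Big\}.\tag{5.10}$$

Since $nq^{1/\nu}=o(L)$, the last term in braces is $o_p(L)$ whenever the sum it contains is $O_p(n)$.

Let $c=\sup\{t\ge0:E\exp(tY^2)<\infty\}$, and suppose first that $c>0$. Fix $\theta<\min(\frac12,\gamma c)$, take $d=\infty$, and choose $\nu$ with $\theta/\nu<c$. The last sum is $O_p(n)$, because the sample mean and variance of the $Y_i$ tend to 0 and 1. Theorem 3.1 and the bound $R(\ell)\ge2\ell/n$ now give

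$$1-o_p(1)\le\frac{nM^2}{2L}\le\max\Big(1,\frac1{\alpha c}\Big)+o_p(1).\tag{5.11}$$

This proves that (3.7) is sufficient.

If (3.7) fails, choose $t\in(c,1/\alpha)$. There are arbitrarily large $x$ with $P(|Y|>x)\ge\exp(-tx^2)$. Let $x=x_n\to\infty$ through such values, so slowly that $\exp(tx^2)\le n^{1/2}$, and take $L\sim n\exp(-tx^2)$.

Then (3.3) holds, $\kappa\to\infty$, and $\kappa\sim2L/(\alpha tx^2)=o(L)$. With probability tending to 1, more than $\kappa$ of the $|Y_i|$ exceed $x$. The lower bound in (3.6) gives $nM^2/(2L)\ge(\alpha t)^{-1}-o_p(1)$. Since $\alpha t<1$, part (i) follows.

The lower bound in (3.8) follows from Theorems 3.1 and 3.2. For the upper bound put $k=\lfloor\kappa\rfloor$, and let $W_k$ be the $k$th largest $|Y_i|$.

If $H(x)/x^2$ has a positive limit, that limit is $c$. When $c=\infty$, (5.11) suffices. When $c<\infty$ we have $W_k^2\sim c^{-1}\log u$, so $n\Lambda(k)\ge\{1-o_p(1)\}2L/(\alpha c)$, and again (5.11) suffices.

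Finally, suppose $H(x)/x^2$ decreases to zero for $x\ge x_0>0$. Then $H$ is continuous beyond $x_0$, so $H(|Y|)$ has a unit exponential upper tail and $H(W_k)\sim\log u$. For small $\eta>0$, use (5.10) with $d=z_k^2\sim W_k^2$ and

$$\nu=(1-\eta)\gamma,\qquad\theta=(1-2\eta)\,\gamma\,d^{-1}\log u=o_p(1).$$

If $|Y_i|\ge x_0$, then $\min(Y_i^2/W_k^2,1)\le H(|Y_i|)/H(W_k)$. Hence, with probability tending to 1,

$$\theta\min(z_i^2,d)/\nu\le(1-\eta)H(|Y_i|)+1\quad\text{for all }i.$$

The last sum in (5.10) is therefore $O_p(n)$, while the first equals $n\Lambda(k)-kd$. Thus

$$nR\{(1+\eta)L\}\le n\Lambda(k)-kd+\Big\{\frac{1+\eta}{1-2\eta}+o_p(1)\Big\}kd .$$

Since $kd\le n\Lambda(k)$ and $\eta$ is arbitrary, Theorem 3.1 gives (3.8). ∎

### 5.5 Proof of Theorem 3.4

Here $M$ is the maximum over $j\ge3$. We have $\widehat\rho_1\to1$ in probability and $\widehat\rho_2\sim n^{-b}$, so we must compare $M$ with $n^{-b}$. The probability of a correct ranking decreases with $p$. In (i) and (iii) we may therefore take $L\sim aL^*$, for a fixed positive $a\ne1$.

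Condition (3.5) holds with $\beta=\alpha$, because for $x\ge2$,

$$\tfrac12P(|X|>2x)\le P(|Y_1|>x)\le2P(|X|>x/2).$$

Let $k=o(n)$. The usual representation of uniform order statistics allows us to write the $i$th largest of $X_{11}^2,\ldots,X_{n1}^2$ as $\{1+o_p(1)\}(An/\Gamma_i)^{2/\alpha}$, uniformly in $i\le k$. The square root of the sum of the $k$ largest squared entries of a vector is a norm. Hence the term $n^{-b}X_{i2}$ and the centring by $\bar Y$ are negligible, and

$$\Lambda(k)\sim n^{-2b_0}\sum_{i\le k}(A/\Gamma_i)^{2/\alpha}.\tag{5.12}$$

With Theorem 3.2 this proves (ii) when $2a/\alpha>1$.

If $k\to\infty$, then (5.12) and $\Gamma_i/i\to1$ give $\Lambda(k)\sim(2b_0)^{-1}A^{2/\alpha}(k/n)^{2b_0}$. In case (i) we have $\log u\sim(b/b_0)\log n$, and so

$$\kappa/n\sim2ab_0\,(2b_0/A)^{2/(\alpha-2)}\,n^{-b/b_0}.$$

Theorem 3.2 then gives $M\sim a^{b_0}n^{-b}$, which proves (i).

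Next suppose that $\limsup(L/\log n)<\alpha(1-b)-1$. Apply result (c), unconditionally, to $X_{ij}Y_i$ and to $X_{ij}$, with $x=\frac12n^{1-b}$ and $s<\alpha$. Each bound is $O(n^{1-s(1-b)})$, which is $o(1/p)$ for $s$ close to $\alpha$. Also $\bar Y=o_p(1)$, and $P\{\sum_iX_{ij}^2<(1-\eta)n\}$ is exponentially small in $n$ for each $\eta>0$. Hence $M\le\{\frac12+o_p(1)\}n^{-b}$. This proves success below the threshold in (iii), and also the remaining case of (ii).

For failure above the threshold in (iii), condition on the response, for which $|y_1|=n^{-b_0+o_p(1)}$. Put $a_1=8n^{1/2-b}/y_1$. Then $|a_1|\to\infty$, and $a_1=o(n^{1/2})$ because $b>b_0$. The three events

$$1<\xi_1/a_1\le2,\qquad\sum_{i>1}\xi_i^2\le2n,\qquad\Big|\sum_{i>1}\xi_iy_i\Big|\le n^{1/2-b}$$

hold together with probability $n^{1-\alpha(1-b)+o(1)}$, and they imply $\widehat\rho>2n^{-b}$. Above the threshold this probability is of larger order than $1/p$. ∎

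### 5.6 Proof of Theorem 3.5

As before, we may take $L\asymp n^{1-2b}$. Let $f_1$ and $f_2$ be the functions applied to the response and to the features, respectively. Each is either $\Psi$ or the identity, and at least one is $\Psi$. The correlation of feature 1 converges to a positive constant. By dominated convergence,

$$n^b\operatorname{cov}\{f_1(Y_1),f_2(X_{12})\}\to E\{f_1'(X)\}\operatorname{cov}\{X,f_2(X)\}.$$

The sample covariance has error $O_p(n^{-1/2})$, since one factor is bounded and the other has bounded variance. Thus the squared correlation of feature 2 is asymptotic to $e_1n^{-2b}$, $e_2n^{-2b}$ or $e_1e_2n^{-2b}$ in the three respective cases. It remains to show that $M^2\sim2L/n$ in each case.

If only the response is transformed, then $\max z_i^2=O_p(1)$. The claim follows from Theorem 3.1, the bound $R(\ell)\ge 2\ell/n$, and (5.10) with $d=\infty$, $\nu=1$ and $\theta$ close to $\frac12$.

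Otherwise the transformed features are bounded, and we standardise them to have zero mean and unit variance. By Hoeffding's inequality their sample variances tend to 1 uniformly in $j$. Put $K=\lceil(nL)^{1/2}\rceil$. Uniform integrability of $f_1(Y_1)^2$ gives $\Lambda(K)=o_p(1)$, so, again by Hoeffding's inequality, $\sum_{i\le K}\xi_iy_i=o_p(L^{1/2})$ uniformly over the irrelevant features.

The sum over $i>K$ has variance tending to 1, and its summands are $O(K^{-1/2})=o(L^{-1/2})$. By result (a), its largest absolute value over the irrelevant features is asymptotic to $(2L)^{1/2}$. ∎
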